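# Minimax Transfer Under Posterior Drift With Higher-Order Smoothness

Claude

*Autonomous unpublished manuscript*

## Abstract

In the posterior drift model, a classifier is trained on a target sample and on a source sample that shares the target's Bayes rule. Cai and Wei (2021) found the minimax excess risk when the target regression function has Hölder smoothness $\beta\le1$, and left the case $\beta>1$ open. We settle this case, up to logarithmic factors, for every dimension, every relative signal exponent, every margin exponent in their range and all pairs of sample sizes. The known formula does not extend. The rate is instead a maximum along an explicit polygonal line, which depends on the integer $\lceil1/\alpha\rceil$ associated with the margin exponent $\alpha$. Moreover, the two samples together can be polynomially more useful than the better one alone, which is impossible for $\beta\le1$. Our classifier uses the source only to learn signs, and its analysis rests on covering bounds for level sets of smooth functions.

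## 1 Introduction and preview of contribution

Labels from the population of interest are often scarce, while related labels are plentiful. Crowd workers, for example, may agree with an expert on which class is more probable and yet assign that class at quite different rates. The posterior drift model of Cai and Wei (2021) describes this situation. We observe $n_P$ examples from a source $P$ and $n_Q$ from a target $Q$. The target regression function is $\beta$-smooth and has margin exponent $\alpha$. The source has the same Bayes rule, and its signal is at least a constant times the $\gamma$-th power of the target's. For $\beta\le1$ and $\alpha\beta\le d$, the minimax excess risk in dimension $d$ is of order

$$\Big(n_P^{\beta/(2\gamma\beta+d)}+n_Q^{\beta/(2\beta+d)}\Big)^{-(1+\alpha)}.\tag{1}$$

Cai and Wei leave $\beta>1$ for future work and suggest a weighted nearest neighbour rule. Without source data, higher smoothness is well understood (Audibert & Tsybakov, 2007). Subsequent work has imposed smoothness on the source as well (Liu et al., 2020), allowed the Bayes rules to differ (Reeve et al., 2021; Fan et al., 2023), or attained (1) with support vector machines for a class of sources (Chen & Feng, 2026). To our knowledge, the rate in the original model has not been determined for $\beta>1$.

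The difficulty is that the source regression function need not even be continuous. Its sign inherits structure from the target, but its magnitude does not, so higher-order weights cannot cancel its bias. To resolve the problem, we:

**Determine the Minimax Rate for Every $\beta>1$.** We give upper and lower bounds that match up to logarithmic factors (Theorem 3.1). Formula (1) remains valid if $\alpha\beta\le1$ and $\gamma\ge1/2$, but it fails whenever $\lceil1/\alpha\rceil<\beta$. Its form changes too. Formula (1), like the bounds of Hanneke and Kpotufe (2019), is the better of two single-sample rates, whereas ours can be polynomially smaller than both. Gains of this kind have been studied in regression (Zamolodtchikov, 2026; Xiang et al., 2026). Here they arise although the two samples have comparable covariate densities.

To attain this rate, we also:

**Construct a Classifier That Needs No Source Smoothness.** A first stage learns the sign of the source on all local polynomial regions at once (Lemma 3.4). A second stage corrects labels that are implausible given the smoothness of the target, and creates few new errors in doing so (Lemma 3.6). This lets us cover rates faster than $1/n_P$. A third stage defers to the target sample wherever it is decisive.

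## 2 Preliminaries

Inputs lie in $[0,1]^d$ and labels in $\{-1,1\}$. The regression functions are $f(x)=\mathbb E_Q[Y\mid X=x]$ and $f_P(x)=\mathbb E_P[Y\mid X=x]$. The excess risk of a classifier $\psi$ is

$$\mathcal E(\psi)=\int |f|\,\mathbb 1\{\psi f<0\}\,dQ_X .$$

Distances are in the maximum norm. We write $B(x,r)$ for a closed ball, $2B$ for the ball $B$ with its radius doubled, and $N(E,r)$ for the least number of balls of radius $r$ that cover $E$.

### 2.1 The Posterior Drift Model

Fix $\beta>1$, $\gamma>0$, $\alpha\ge0$ and $\Lambda\ge1$, and let $m=\lceil\beta\rceil-1$.

**Definition 2.1** (Hölder ball). The set $\mathcal H$ consists of the functions $g:\mathbb R^d\to\mathbb R$ with $|\partial^\nu g|\le\Lambda$ for $|\nu|\le m$ and $|\partial^\nu g(x)-\partial^\nu g(y)|\le\Lambda\|x-y\|^{\beta-m}$ for $|\nu|=m$.

For $g\in\mathcal H$ and $1\le s\le\beta$, the Taylor polynomial of degree $\lceil s\rceil-1$ at $x$ approximates $g(y)$ to within a constant times $\|y-x\|^s$.

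**Definition 2.2** (Posterior drift, see Cai & Wei, 2021). The class $\Pi$ consists of the pairs $(P,Q)$ with the following properties.

1. *Strong density.* $P_X$ and $Q_X$ have a common compact support $\Omega$, and densities with values in $[1/\Lambda,\Lambda]$ on it. The support is regular: $\operatorname{vol}(\Omega\cap B(x,r))\ge r^d/\Lambda$ for $x\in\Omega$ and $r\le1$.
2. *Smoothness.* On $\Omega$, $f$ agrees with a member of $\mathcal H$, also denoted $f$.
3. *Margin.* $Q_X(|f|\le t)\le\Lambda t^\alpha$ for all $t>0$.
4. *Relative signal.* $\operatorname{sign}(f)f_P\ge|f|^\gamma/\Lambda$ at all points of $\Omega$ where $f\ne0$.

The two samples are independent and i.i.d. We let $n=n_P+n_Q\ge3$ and $L=\log n$. The symbols $\lesssim$ and $\asymp$ hide constants depending on $(\alpha,\beta,\gamma,d,\Lambda)$, and $\lessapprox$ also hides a constant power of $L$.

We use the levels $\mathcal D=\{1,\frac12,\frac14,\dots\}\cap[n^{-2\beta},1]$. A *$\delta$-cell* is a half-open cube of the grid with spacing $\delta^{1/\beta}$. When the level $\delta$ is fixed, we write $h=\delta^{1/\beta}$.

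### 2.2 Results From the Literature

We rely on three published results.

**(T1)** (Audibert & Tsybakov, 2007, Theorem 3.2). Under conditions 1 and 2, a local polynomial estimator $\hat f$ computed from the target sample satisfies
$$\mathbb P(|\hat f(x)-f(x)|\ge t)\le C\exp\big(-c\,n_Q^{2\beta/(2\beta+d)}t^2\big)$$
for all $t>0$ and $Q_X$-almost all $x$.

**(T2)** (Wongkew, 1993). Let $Z$ be the zero set of a non-zero polynomial on $\mathbb R^d$, and let $B$ be a ball of radius $R$. For $r\le R$, the $r$-neighbourhood of $Z\cap B$ has volume at most $CrR^{d-1}$, where $C$ depends only on $d$ and the degree.

**(T3)** (Assouad's lemma, see Tsybakov, 2009, Theorem 2.12). Let distributions be indexed by $\sigma\in\{-1,1\}^N$, with Kullback–Leibler divergence at most $\chi$ between indices that differ in one coordinate. Then every estimator of $\sigma$ has worst-case expected Hamming error at least $Ne^{-\chi}/4$.

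## 3 Main results

Let
$$s=\min\{\beta,\lceil1/\alpha\rceil\},\qquad k=\lceil s\rceil-1,$$
with $s=\beta$ if $\alpha=0$. Consider the following points in the plane, of which $V_2$ and $V_3$ are used only when $k\ge1$:

$$V_0=\Big(\frac d\beta,\ \alpha\Big),\qquad V_1=\Big(\alpha+\frac{d-\alpha s}\beta,\ \alpha\Big),\qquad V_2=\Big(\frac d\beta+\frac{\beta-s}{k\beta},\ \frac{\alpha s}\beta+\frac{\beta-s}{k\beta}\Big),$$

$$V_3=\Big(\frac1k+\frac{d-1}\beta,\ \frac1k\Big),\qquad V_4=\Big(d,\ d-\frac{d-\max\{\alpha,1\}}\beta\Big).$$

Let $a:[d/\beta,d]\to\mathbb R$ be the function whose graph is the polygonal line below.

| Range | Graph of $a$ |
|---|---|
| $\alpha\le1/\beta$ | $V_0V_4$ |
| $1/\beta<\alpha<1$ | $V_0V_1V_2V_3V_4$ |
| $\alpha\ge1$ | $V_0V_1V_4$ |

**Theorem 3.1.** *Let $\beta>1$, $\gamma>0$ and $0\le\alpha\le d/\beta$, and define*

$$\Phi=\max_{d/\beta\le b\le d}\Big(n_P^{1/(2\gamma+b)}+n_Q^{\beta/(2\beta+d)}\Big)^{-(1+a(b))}.$$

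*There is $\Lambda_0(\alpha,\beta,\gamma,d)$ such that, for $\Lambda\ge\Lambda_0$ and all sample sizes,*

$$\Phi\ \lesssim\ \inf_{\hat\psi}\ \sup_{(P,Q)\in\Pi}\mathbb E\,\mathcal E(\hat\psi)\ \lessapprox\ \Phi .$$

*The upper bound holds for every $\Lambda\ge1$.*

The term $b=d/\beta$ is (1). To interpret the others, consider a set on which $|f|\asymp\delta$ and which has volume $\delta^b$ in each cell that it meets. The source cannot determine its sign in a cell if $n_P\delta^{2\gamma+b}\lesssim1$, and the target cannot if $n_Q\delta^{2+d/\beta}\lesssim1$. The total volume of such a set can be as large as $\delta^{a(b)}$.

The function $a$ is non-decreasing. If $\alpha\beta>1$, then $\alpha k<1\le\alpha s$, and all slopes of $a$ lie in $[0,1]$. Indeed, $V_2V_3$ has slope $s(1-\alpha k)/(s-k)$ and the other segments have slope $0$ or $1$.

We will use two parametrisations, both verified by comparing exponents at the endpoints. If $1/\beta<\alpha<1$, the segment $V_2V_3$ is traced, as $\rho$ runs over $[h,1]$, by

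$$\delta^b=w_\rho h^{d-1},\qquad\delta^{a(b)}=\rho^{\alpha s-1}w_\rho,\qquad w_\rho=\rho(\delta/\rho^s)^{1/k}\in[\delta,h].\tag2$$

If $\alpha\beta\le1$, then

$$\delta^{a(b)}=\rho^{\alpha\beta-1}h^{1-d}\delta^b,\qquad \rho=\delta^{(1-b/d)/(\beta-1)}\in[h,1].\tag3$$

The proof has three parts:

- **(A)** bounding the volume and the number of cells where $|f|\asymp\delta$,
- **(B)** constructing a classifier that makes few errors in these cells,
- **(C)** constructing hard distributions for each value of $b$.

We state the results for each part below and prove them in the supplementary material.

### 3.1 Level Sets of Smooth Functions

The first lemma says that a function with a large derivative can be small only near a hypersurface. Obtaining such bounds by local polynomial approximation is a method of Yomdin (see Yomdin & Comte, 2004).

**Lemma 3.2.** *Let $k\ge1$, $g\in\mathcal H$, $c_0>0$ and $0<r\le\rho\le1$. Let $E$ lie in a ball of radius $\rho$, and suppose that every $x\in E$ satisfies*

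$$|g(x)|\le2\rho^{s-k}r^k,\qquad\max_{1\le|\nu|\le k}|\partial^\nu g(x)|\,\rho^{|\nu|-s}\ge c_0 .$$

*Then $N(E,r)\le C\log^C(3\rho/r)\,(\rho/r)^{d-1}$, where $C$ depends only on $c_0$ and the model parameters.*

We divide the set $E_\delta=\{x\in\Omega:\delta<|f(x)|\le2\delta\}$ according to the local scale

$$\rho_f(x)=\max_{1\le|\nu|\le k}\big(|\partial^\nu f(x)|/\Lambda\big)^{1/(s-|\nu|)}\in[0,1],$$

which is taken to be zero if $k=0$.

**Proposition 3.3.** *Let $\delta\in\mathcal D$ and $\rho\in[h,1]$.*

1. *$N(E_\delta\cap\{\rho_f\le\rho\},\rho)\lesssim\rho^{\alpha s-d}$.*
2. *If $k\ge1$ and $w_\rho\le r\le\rho$, with $w_\rho$ as in (2), then $N(E_\delta\cap\{\rho/2<\rho_f\le\rho\},r)\lessapprox\rho^{\alpha s-1}r^{1-d}$.*
3. *If $\alpha\beta\le1$, then $N(E_\delta,\rho)\lessapprox\rho^{\alpha\beta-d}$.*
4. *If $\alpha\beta>1$, then $E_\delta$ is a union of $O(L)$ sets $E$. For each of them there is $b'\in[d/\beta,d]$ with $\operatorname{vol}(E)\lessapprox\delta^{a(b')}$ and $N(E,h)\lessapprox\delta^{a(b')-b'}$.*

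### 3.2 A Three-Stage Classifier

We may assume that $n$ exceeds a constant, since otherwise $\Phi\asymp1$. In the first two stages we assume $n_P\ge2$.

**Learning signs.** Let $T=\lceil n^{3\beta}\rceil$. Let $\mathcal S$ be the family of sets $\{x\in I:p(x)>0\}$, where $I$ is a closed dyadic subcube of $[0,1]^d$ with side at least $1/T$, and $p$ is a polynomial of degree at most $m$ with coefficients in $T^{-1}\mathbb Z\cap[-T,T]$.

An *expert* is a triple $e=(S,\sigma,\eta)$, where $S\in\mathcal S$, $\sigma\in\{-1,1\}$, and $\eta\in[1/(8n),1/2]$ is a power of two. Start from $W_1(e)=1$. For the first $n_1=\lfloor n_P/2\rfloor$ source examples $(X_i',Y_i')$, set

$$\pi_i(x)=\frac{\sum_e\eta W_i(e)\mathbb 1_S(x)\sigma}{\sum_e\eta W_i(e)\mathbb 1_S(x)},\qquad W_{i+1}(e)=W_i(e)\Big(1+\eta\,\mathbb 1_S(X_i')\,Y_i'\,\frac{\sigma-\pi_i(X_i')}2\Big),$$

with $0/0=0$. Let $\psi$ be the sign of $\sum_{i\le n_1}\pi_i$, with ties broken as $+1$.

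This is a second-order algorithm for sleeping experts (Freund et al., 1997; Gaillard et al., 2014; Koolen & van Erven, 2015). Tosh and Hsu (2022) use sleeping experts in the same way to obtain guarantees on many groups at once.

**Lemma 3.4.** *If $S\in\mathcal S$ and $\sigma f_P\ge\mu$ on $S\cap\Omega$, with $0<\mu\le1$, then $P_X(S\cap\{\psi\ne\sigma\})\lesssim L^2/(n_P\mu^2)$ with probability at least $1-e^{-L^2}$.*

**Correcting labels.** Let $X_1,\dots,X_{n_2}$ be the remaining source inputs, and let $X_0$ be the point to be classified. We call these $n_2+1$ points the *pool*. Define

$$K(\delta)=L^3\delta^{-2\gamma},\qquad R(\delta)=\big(LK(\delta)/n_P\big)^{1/d}.$$

Let $\mathcal G$ consist of those $g\in\mathcal H$ such that $|g|\le1$ on the pool and, for every $\delta\in\mathcal D$, every $\delta$-cell contains at most $K(\delta)$ pool points with $\psi g<-\delta$.

**Lemma 3.5.** *Let $X_0\sim P_X$ be independent of the data. With probability at least $1-Ce^{-cL^2}$, both of the following hold.*

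1. *$f\in\mathcal G$.*
2. *If $\delta\in\mathcal D$ and $R(\delta)\le\delta^{1/\beta}$, there are no $g,g'\in\mathcal G$ and pool point $x$ such that $g>\delta$ and $g'<-\delta$ throughout $B(x,R(\delta))$.*

For a pool point $x$, let $U^\pm(x)=\max\{0,\sup_{g\in\mathcal G}\pm g(x)\}$. With $A$ a sufficiently large constant power of two, set

$$\psi'(x)=\begin{cases}+1,&U^+(x)>AU^-(x),\\-1,&U^-(x)>AU^+(x),\\\psi(x),&\text{otherwise.}\end{cases}$$

Given the first-stage labels and the cell memberships, $U^\pm$ are upper semicontinuous in the pool, by compactness of $\mathcal H$ on the cube. The rule is therefore measurable.

**Lemma 3.6.** *Let $g\in\mathcal G$ and $\delta\in\mathcal D$.*

1. *Every $\delta$-cell contains $\lesssim LK(\delta)$ pool points with $\psi'g<-\delta$.*
2. *At every such point, some $g'\in\mathcal G$ satisfies $\psi'g'>\delta/A$.*

The proof repeatedly removes barycentric spanners (Awerbuch & Kleinberg, 2008), in the manner of the peeling argument of Agarwal et al. (2008).

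**Using the target.** Let $\tau=Ln_Q^{-\beta/(2\beta+d)}$. The final prediction is $\hat\psi(X_0)=\operatorname{sign}\hat f(X_0)$ if $|\hat f(X_0)|>\tau$, and $\hat\psi(X_0)=\psi'(X_0)$ otherwise. This way of combining two classifiers is due to Fan et al. (2023). If $n_Q=0$ we take $\tau=\infty$, and if $n_P\le1$ we take $\psi'=1$.

**Proposition 3.7.** *For every $(P,Q)\in\Pi$, $\mathbb E\,\mathcal E(\hat\psi)\lessapprox\Phi$.*

### 3.3 Hard Distributions

For the lower bound, we perturb $f$ on cubes of side $h$, but let the perturbation change the sign of $f$ only on a small box within each cube. The source is left unchanged outside these boxes.

**Definition 3.8** (Design). A design at level $\delta$ consists of:

- points $z_1,\dots,z_N$ at mutual distance at least $h$,
- closed boxes $D_i\subset B(z_i,h/4)$ of equal volume,
- a compact set $\Omega_0$ of volume $\asymp1$,
- a function $\varphi$ of bounded $\beta$-Hölder norm.

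The set $\Omega=\Omega_0\cup\bigcup_iD_i\subset[0,1]^d$ must be regular. Moreover, for a constant $c_0>0$ and all $t>0$,

$$|\varphi|\le c_0\delta\ \text{ on each }D_i,\qquad|\varphi|\ge4c_0\delta\ \text{ on }\Omega_0,$$
$$N\operatorname{vol}(D_1)\lesssim\delta^\alpha,\qquad\operatorname{vol}(\Omega_0\cap\{|\varphi|\le t\})\lesssim t^\alpha .$$

All constants in this definition depend only on $(\alpha,\beta,d)$.

**Lemma 3.9.** *If a design satisfies $n_P\delta^{2\gamma}\operatorname{vol}(D_1)\lesssim1$ and $n_Q\delta^2h^d\lesssim1$, then for $\Lambda\ge\Lambda_0$ the minimax excess risk is $\gtrsim\delta N\operatorname{vol}(D_1)$.*

**Proposition 3.10.** *For every $b\in[d/\beta,d]$ and $\delta\le2^{-\beta}$, there is a design with $\operatorname{vol}(D_1)\lesssim\delta^b$ and $N\operatorname{vol}(D_1)\asymp\delta^{a(b)}$.*

Taking $\delta=2^{-\beta}\big(n_P^{1/(2\gamma+b)}+n_Q^{\beta/(2\beta+d)}\big)^{-1}$ in these two results, with $b$ the maximiser in $\Phi$, gives the lower bound of Theorem 3.1. The upper bound is Proposition 3.7.

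## 4 Discussion

The rate simplifies in several cases, which we state up to logarithmic factors. Consider a segment of slope at least one that starts at a point with $1+a\le2\gamma+b$. Along it, neither $a$ nor $(1+a)/(2\gamma+b)$ falls below its initial value, so the initial point dominates. Hence, if $\gamma\ge1/2$ and $\alpha\beta\le1$, formula (1) is still the minimax rate. If $\gamma\ge1/2$ and $\alpha\ge1$, the rate is

$$\Big(n_P^{\beta/(2\gamma\beta+d+\alpha(\beta-1))}+n_Q^{\beta/(2\beta+d)}\Big)^{-(1+\alpha)}.$$

The source then behaves as if the dimension were $d+\alpha(\beta-1)$. For $\alpha=\gamma=1$ and $n_Q=0$, the exponent is $2\beta/(3\beta+d-1)$. This is the exponent known for classes in which only the decision boundary is smooth (Mammen & Tsybakov, 1999).

More generally, if $\lceil1/\alpha\rceil<\beta$, then $V_1$ lies strictly to the right of $V_0$, so (1) cannot be attained when the source dominates. It can fail for strong sources even without a margin condition. For $d=1$, $\alpha=0$, $\beta=4$, $\gamma=1/8$ and $n_Q=0$, the vertex $V_4$ gives the rate $n_P^{-8/5}$, whereas (1) gives $n_P^{-2}$.

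To see that the samples can complement each other, let $d=\beta=2$, $\gamma=1$ and $\alpha=4/5$. The graph of $a$ passes through $(1,\frac45)$, $(\frac32,1)$ and $(2,\frac32)$. The source alone gives $n_P^{-4/7}$ and the target alone gives $n_Q^{-3/5}$. For $n_P=j^{21}$ and $n_Q=j^{20}$, both equal $j^{-12}$. With both samples, the maximum in $\Phi$ is attained, up to a constant, at $b=23/20$, and the rate is $j^{-12.4}$. The reason is that the hardest problems differ. Steep boundaries are hardest for the source and flat regions are hardest for the target.

Our bounds leave the exact logarithmic factor undetermined. The classifier does not use $\alpha$, but it does use $\beta$, $\gamma$ and $\Lambda$, and we do not claim that its second stage is computationally efficient. The hard distributions have regular supports with gaps, as the model permits. Requiring full support defines a smaller class, whose rate we have not studied.

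## 5 Conclusion

We determined the minimax rate of classification under posterior drift for every smoothness $\beta>1$, up to logarithmic factors. Together with the result of Cai and Wei (2021), this covers all $\beta,\gamma>0$ with $\alpha\beta\le d$. A source that shares only the Bayes rule of a smooth target can be worth less than the low-smoothness formula suggests, yet combining it with target data can improve on both single-sample rates. Adaptation to unknown $\beta$ and $\gamma$ is a natural next question.

---

# Supplementary material

## A Complete proofs

### A.1 Level Sets

**Proof of Lemma 3.2.** Let $r^+=\rho(r/\rho)^{k/s}\in[r,\rho]$ and $\varepsilon=(r^+)^s=\rho^{s-k}r^k$. We first show that

$$N(E,r)\le C(r^+/r)^{d-1}N(E,r^+).\tag4$$

Let $J$ be a large constant. If $r^+<Jr$, then (4) is immediate, so assume $Jr\le r^+$. Take a ball $B$ of radius $r^+$, and let $p$ be the Taylor polynomial of $g$ of degree $k$ at its centre. Then $|g-p|\le C_1\varepsilon$ on $2B$. In particular, $|p(x)|\le(2+C_1)\varepsilon$ for $x\in E\cap B$.

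For such an $x$, consider the Taylor polynomial of $g$ of degree $k$ at $x$. By the derivative hypothesis and the equivalence of norms on polynomials, its largest absolute value on $B(x,Jr)$ is at least
$$c\rho^s(Jr/\rho)^k=cJ^k\varepsilon.$$
On this ball, which lies in $2B$, it differs from $g$, and hence from $p$, by at most a constant times $\varepsilon$. That constant does not depend on $J$. For $J$ large, $|p|$ therefore exceeds $(2+C_1)\varepsilon$ somewhere in $B(x,Jr)$.

It follows that $p^2-(2+C_1)^2\varepsilon^2$ is a non-zero polynomial whose zero set $Z$ meets $B(x,Jr)$. Take a maximal subset of $E\cap B$ with mutual distances greater than $r$. The balls of radius $r/2$ around its points are disjoint and lie within $(J+1)r$ of $Z\cap2B$. By (T2), their number is $\lesssim(r^+/r)^{d-1}$. This proves (4).

The hypotheses remain true when $r$ is increased, so (4) can be iterated. Each step multiplies $\log(\rho/r)$ by $k/s<1$. After $O(1+\log\log(3\rho/r))$ steps the radius is at least $\rho/2$, and $2^d$ balls suffice. Multiplying the inequalities gives the claim. ∎

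**Proof of Proposition 3.3.** *Part 1.* If $x\in E_\delta$ and $\rho_f(x)\le\rho$, Taylor's formula gives $|f|\lesssim\delta+\rho^s\lesssim\rho^s$ on $B(x,\rho)$. Each such ball has $Q_X$-mass at least $\rho^d/\Lambda^2$. By the margin condition, a maximal disjoint family of them has $\lesssim\rho^{\alpha s-d}$ members. The doubled balls cover the set, and each is a union of $2^d$ balls of radius $\rho$.

*Part 2.* Since $\delta=\rho^{s-k}w_\rho^k\le\rho^{s-k}r^k$, Lemma 3.2 applies within each ball from part 1. The logarithm in that lemma is $O(L)$, because $r\ge w_\rho\ge\delta$.

*Part 3.* Here $s=\beta$. Part 1 covers the points with $\rho_f\le\rho$. Split the others into $O(L)$ sets $\{\rho'/2<\rho_f\le\rho'\}$, with $\rho'\in[\rho,1]$ dyadic. As $w_{\rho'}\le h\le\rho$, part 2 covers each of them with $\lessapprox(\rho')^{\alpha\beta-1}\rho^{1-d}\le\rho^{\alpha\beta-d}$ balls.

*Part 4.* The set $E_\delta\cap\{\rho_f\le h\}$ has volume $\lesssim\delta^\alpha$ by the margin condition. By part 1, its covering number at radius $h$ is $\lesssim h^{\alpha s-d}$. These are the required bounds for the point $V_1$.

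If $\alpha\ge1$, then $k=0$ and nothing remains. Otherwise, split the rest into the sets $E=E_\delta\cap\{\rho/2<\rho_f\le\rho\}$, with $\rho\in[h,1]$ dyadic. Part 2, with $r=w_\rho$ and with $r=h$, gives
$$\operatorname{vol}(E)\lessapprox\rho^{\alpha s-1}w_\rho,\qquad N(E,h)\lessapprox\rho^{\alpha s-1}h^{1-d}.$$
By (2), these are the required bounds for a point of $V_2V_3$. ∎

### A.2 The Upper Bound

**Proof of Lemma 3.4.** Write the update as $W_{i+1}(e)=W_i(e)(1+\eta\zeta_i(e))$, where $|\zeta_i(e)|\le1$. The definition of $\pi_i$ gives $\sum_e\eta W_i(e)\zeta_i(e)=0$. The weights are thus positive and their sum is always the number $W$ of experts. Note that $\log W\lesssim L$.

The claim is trivial if $\mu<1/n$. Otherwise, fix an expert $(S,\sigma,\eta)$ with $\mu/8\le\eta\le\mu/4$, and let $u_i=\frac12\int_S(1-\sigma\pi_i)\,dP_X$. Conditionally on the past, $\mathbb E\zeta_i\ge\mu u_i$ and $\mathbb E\zeta_i^2\le u_i$. Since $(1+y)^{-1}\le1-y+2y^2$ for $y\ge-1/2$,

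$$\mathbb E\big[(1+\eta\zeta_i)^{-1}\mid\text{past}\big]\le1-\eta(\mu-2\eta)u_i\le e^{-\mu^2u_i/16}.$$

Hence $\exp(\mu^2\sum_{j\le i}u_j/16)/W_{i+1}(e)$ is a supermartingale starting at one. As $W_{i+1}(e)\le W$, we obtain $\mathbb E\exp(\mu^2\sum_{i\le n_1}u_i/16)\le W$. By Markov's inequality,
$$\sum_{i\le n_1}u_i\le16(\log W+L^2)/\mu^2$$
with probability at least $1-e^{-L^2}$. Finally, $\psi(x)\ne\sigma$ implies $\sigma\sum_i\pi_i(x)\le0$, so $P_X(S\cap\{\psi\ne\sigma\})\le2\sum_iu_i/n_1$. ∎

**Proof of Lemma 3.5.** Fix $\delta\in\mathcal D$, a $\delta$-cell and a sign $\sigma$. Cover the part of the cell in $[0,1]^d$ by $O(1)$ dyadic cubes $I$, of side $\asymp h$, on each of which $\sigma f$ is within $\delta/8$ of a Taylor polynomial. Subtract $\delta/2$ from that polynomial and round its coefficients. This gives $S\in\mathcal S$ with
$$I\cap\{\sigma f>\delta\}\subset S\subset\{\sigma f>\delta/4\}.$$

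Apply Lemma 3.4 with $\mu=(\delta/4)^\gamma/\Lambda$ to each of these sets, for both signs. Except with probability $O(e^{-L^2})$, the number of pool points in the cell with $\psi f<-\delta$ is, given $\psi$, binomial with mean $\lesssim L^2\delta^{-2\gamma}$. By Chernoff's bound, it exceeds $K(\delta)$ with probability at most $e^{-L^2}$. There are polynomially many levels and cells, so part 1 follows from a union bound.

If $R(\delta)\le\delta^{1/\beta}$, the ball $B(X_i,R(\delta))$ has $P_X$-mass at least $LK(\delta)/(\Lambda^2n_P)$. By Chernoff's bound and a union bound, all these balls contain more than $2\cdot3^dK(\delta)$ pool points, with the stated probability. Suppose that $g>\delta$ and $g'<-\delta$ on such a ball. Then each pool point in it has $\psi g<-\delta$ or $\psi g'<-\delta$. The ball meets at most $3^d$ $\delta$-cells, so $g$ and $g'$ cannot both lie in $\mathcal G$. ∎

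**Proof of Lemma 3.6.** Fix $t\in\mathcal D$ and a $t$-cell. Let $Z$ be the set of pool points in this cell with
$$\psi=-1,\qquad U^-\le t,\qquad U^+>At/2.$$
Let $q$ be the dimension of the space of polynomials of degree at most $m$. We claim that $|Z|\le q(K(t)+1)$.

Identify each point with its evaluation functional on this space. Among the points of $Z$, choose a basis of their span with the largest absolute determinant. By Cramer's rule, every point of $Z$ is a combination of these at most $q$ points, with coefficients in $[-1,1]$. Remove the basis and repeat, for a total of $\lfloor K(t)\rfloor+1$ rounds.

Suppose that a point $x$ remains, and take any $g'\in\mathcal G$. We have $g'\ge-t$ on $Z$, and $g'>t$ at no more than $K(t)$ points of $Z$. Hence $|g'|\le t$ on the whole of one of the removed bases. On the cell, $g'$ is within $C_1t$ of a polynomial of degree at most $m$. Therefore
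$$|g'(x)|\le q(1+C_1)t+C_1t\le At/2,$$
provided $A$ is large enough. This contradicts $U^+(x)>At/2$ and proves the claim.

For part 1, at most $K(\delta)$ of the points in question have $\psi'=\psi$. Consider one whose label was changed from $-1$ to $+1$. There $U^->\delta$, so some $t\in\mathcal D$ with $t\ge\delta$ satisfies $t/2<U^-\le t$. As $U^+>AU^-$, the point belongs to one of the sets $Z$ at level $t$. There are $O(L)$ levels, a $\delta$-cell meets at most $2^d$ $t$-cells, and $K(t)\le K(\delta)$. Changes in the other direction are symmetric, so part 1 follows.

For part 2, suppose that $g(x)>\delta$ and $\psi'(x)=-1$. Then $AU^-(x)\ge U^+(x)>\delta$, so some $g'\in\mathcal G$ has $g'(x)<-\delta/A$. The other case is symmetric. ∎

**Proof of Proposition 3.7.**

*Step 1: reduction to one level.* If $|\hat f(x)-f(x)|\le\tau$, then $\hat\psi$ can err at $x$ only if $|f(x)|\le2\tau$ and $\psi'$ errs. By (T1), the opposite event contributes $O(e^{-cL^2})$ to the risk. Points with $|f|\le n^{-\beta}$ contribute $O(n^{-\beta(1+\alpha)})$. Both terms are $\lesssim\Phi$, as is seen by taking $b=d/\beta$. If $n_P\le1$, the remaining risk is $\lesssim\tau^{1+\alpha}\lessapprox\Phi$, so assume $n_P\ge2$.

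Since $Q_X\le\Lambda^2P_X$, we may draw $X_0$ from $P_X$. The pool is then exchangeable, and the second stage treats its points symmetrically. Let $M_\delta$ be the number of pool points in $E_\delta$ with $\psi'f<0$ if the event of Lemma 3.5 holds, and zero otherwise. We call these points *errors*. Then

$$\mathbb E\,\mathcal E(\hat\psi)\lesssim\Phi+\sum_\delta\delta\,\frac{\mathbb EM_\delta}{n_P},\tag5$$

where the sum is over the $O(L)$ dyadic $\delta$ with $n^{-\beta}/2\le\delta\le\min\{1/2,2\tau\}$.

Fix such a $\delta$ and put
$$v=\frac1{n_P\delta^{2\gamma}},\qquad\delta'=\frac\delta{2A}\in\mathcal D,\qquad R=R(\delta').$$
Thus $R^d\asymp L^4v$ and $K(\delta)/n_P=L^3v$. Choose $b$ so that $\delta^b$ is the point of $[\delta^d,\delta^{d/\beta}]$ nearest to $v$.

*Step 2: high levels have no errors.* At an error, $|f|>2\delta'$. By Lemma 3.6, some $g'\in\mathcal G$ has the opposite sign there and $|g'|>2\delta'$. If $R\le(\delta')^{1/\beta}$, part 2 of Lemma 3.5 and the mean value theorem give the following:

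$$\text{within distance }R\text{ of every error, some }g\in\mathcal G\text{ has }\|\nabla g\|_1\ge\delta'/R.\tag6$$

Gradients in $\mathcal H$ have norm at most $d\Lambda$. Hence $M_\delta=0$ if $R<\delta'/(d\Lambda)$. We may therefore assume $\delta^d\lessapprox v$. Then $\delta^b\lessapprox v$, that is, $\delta\lessapprox n_P^{-1/(2\gamma+b)}$. Together with $\delta\le2\tau$, this gives $\delta^{1+a(b)}\lessapprox\Phi$. By (5), it remains to show that

$$\mathbb EM_\delta/n_P\lessapprox\delta^{a(b)}.\tag7$$

If $b=d/\beta$, this is the margin condition. From now on, $b>d/\beta$, and so $v\le\delta^b$.

*Step 3: the case $\alpha\beta>1$.* Consider one of the sets $E$ in part 4 of Proposition 3.3. It contains $\lessapprox n_P\delta^{a(b')}$ pool points on average. By Lemma 3.6, it also contains $\lessapprox K(\delta)\delta^{a(b')-b'}$ errors. Its contribution to the left side of (7) is therefore

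$$\lessapprox\delta^{a(b')}\min\{1,\delta^{b-b'}\}\le\delta^{a(b)}.$$

The last inequality holds because the slopes of $a$ lie in $[0,1]$. Summing over the $O(L)$ sets proves (7).

*Step 4: the case $\alpha\beta\le1$.* Now $s=\beta$ and $k=m$. Let $r$ be the point of $[h,1]$ nearest to $(\delta'/R)^{1/(\beta-1)}$. Since $R\lessapprox\delta^{b/d}$, the number $\rho$ in (3) satisfies $\rho\lessapprox r$.

Let $c_1<1/2$ be a small constant. By part 3 of Proposition 3.3, $E_\delta$ is covered by $\lessapprox r^{\alpha\beta-d}$ balls of radius $c_1r$. We will show that

$$\text{each of these balls contains }\lessapprox K(\delta)(r/h)^{d-1}\text{ errors.}\tag8$$

This gives $M_\delta/n_P\lessapprox r^{\alpha\beta-1}h^{1-d}v\lessapprox\rho^{\alpha\beta-1}h^{1-d}\delta^b$, which is (7) by (3).

Fix a ball $B$ that contains an error. If $h>c_1r$, then $B$ meets $O(1)$ $\delta$-cells and (8) follows from Lemma 3.6. Assume $h\le c_1r$. Then $r>h$, so $\delta'/R\ge r^{\beta-1}$, and
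$$R\le\delta'/h^{\beta-1}\le(\delta')^{1/\beta}\le h\le c_1r.$$

Call $g\in\mathcal G$ *steep* if $\|\nabla g\|_1\ge\delta'/R$ somewhere in $2B$. By (6), a steep $g$ exists. Fix one, choosing $g=f$ if $f$ is steep. For any $x\in2B$, expanding $\nabla g$ around $x$ gives

$$r^{\beta-1}\le C\max_{1\le|\nu|\le m}|\partial^\nu g(x)|\,r^{|\nu|-1}+C(c_1r)^{\beta-1}.$$

For $c_1$ small, the derivative hypothesis of Lemma 3.2 thus holds throughout $2B$, with $r$ as the larger radius. For $t\in\mathcal D$ with $t\ge\delta$, it follows that

$$2B\cap\{|g|\le2t\}\text{ meets }\lessapprox(r/h)^{d-1}\ t\text{-cells}.\tag9$$

Indeed, this is trivial if $t^{1/\beta}\ge r$. Otherwise, apply the lemma with smaller radius $t^{1/\beta}\ge h$, noting that $t\le r^{\beta-m}t^{m/\beta}$.

Now let $x\in B$ be an error, say with $f(x)>\delta$ and $\psi'(x)=-1$. We claim that $g\ge-\delta'$ somewhere in $B(x,R)$. This is clear if $g=f$. Otherwise $f$ is not steep, so $f>\delta'$ throughout $B(x,R)\subset2B$, and the claim follows from part 2 of Lemma 3.5. By continuity, either $g(x)>\delta$ or $B(x,R)$ meets $\{|g|\le\delta\}$. The case $f(x)<-\delta$ is symmetric. Every error in $B$ is therefore of one of two kinds.

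- It lies within $R\le h$ of $2B\cap\{|g|\le\delta\}$. By (9), such points occupy $\lessapprox(r/h)^{d-1}$ $\delta$-cells. Lemma 3.6, applied to $f$, allows $\lesssim LK(\delta)$ errors in each.
- It has $\psi'g<-t$ and $|g|\le2t$, for some $t\in\mathcal D$ with $t\ge\delta$. By (9), such points occupy $\lessapprox(r/h)^{d-1}$ $t$-cells. Lemma 3.6, applied to $g$, allows $\lesssim LK(t)\le LK(\delta)$ of them in each.

Summing over the $O(L)$ values of $t$ proves (8). ∎

### A.3 The Lower Bound

**Proof of Lemma 3.9.** Let $P_X=Q_X$ be uniform on $\Omega$. Fix a smooth function $\omega$ with values in $[0,1]$, equal to one on $B(0,1/4)$ and zero outside $B(0,1/3)$. For $\sigma\in\{-1,1\}^N$ and a small constant $c>0$, set

$$f_\sigma(x)=c\Big(\varphi(x)+2c_0\delta\sum_i\sigma_i\,\omega\Big(\frac{x-z_i}h\Big)\Big),\qquad f_{P,\sigma}=\begin{cases}\sigma_i|f_\sigma|^\gamma&\text{on }D_i,\\\operatorname{sign}(\varphi)|c\varphi|^\gamma&\text{on }\Omega_0.\end{cases}$$

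Choose $c$ so that both functions are bounded by $1/2$. The bumps have height of order $h^\beta$ and supports at least $h/3$ apart, so $f_\sigma$ has bounded Hölder norm.

On $D_i$ we have $cc_0\delta\le\sigma_if_\sigma\le3cc_0\delta$. On $\Omega_0$ we have $1/2\le f_\sigma/(c\varphi)\le3/2$. This gives the relative signal condition. It also shows that $\Omega\cap\{|f_\sigma|\le t\}$ is empty for $t<cc_0\delta$, and has volume $\lesssim\delta^\alpha+t^\alpha\lesssim t^\alpha$ otherwise. All these pairs therefore lie in $\Pi$ once $\Lambda\ge\Lambda_0$.

Flipping $\sigma_i$ changes $f_\sigma$ by $O(\delta)$ on a set of volume $O(h^d)$. It changes $f_{P,\sigma}$ by $O(\delta^\gamma)$, and only on $D_i$. The divergence between the two laws of the data is thus
$$\lesssim n_Q\delta^2h^d+n_P\delta^{2\gamma}\operatorname{vol}(D_1)\lesssim1.$$

Given a classifier, estimate $\sigma_i$ by its majority value on $D_i$. Each wrong coordinate costs $\gtrsim\delta\operatorname{vol}(D_1)$ in excess risk, so (T3) completes the proof. ∎

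**Proof of Proposition 3.10.** Write $x=(x',u)$, where $u$ is the last coordinate. For $d=1$, we regard $\mathbb R^0$ as a single point of volume one. On the unit cube, $\varphi$ will depend only on $u$. It is extended to $\mathbb R^d$ using a fixed smooth cutoff, with $u^\beta$ read as $u_+^\beta$.

The boxes have the form
$$D_i=z_i+[0,\ell/4]^{d-1}\times[0,\kappa w],\qquad\delta\le w\le\ell\le h,$$
where $\kappa$ is a small constant. In both constructions, $|\varphi|\gtrsim\delta$ on $\Omega_0$ and $|\varphi|\lesssim\kappa\delta$ on the boxes, with constants independent of $\kappa$. The two inequalities involving $c_0$ then hold for small $\kappa$.

Moreover, $\Omega_0$ will be regular, and each point of a box will lie within $w/4$ of it. This makes $\Omega$ regular: at a point of a box, use the box for radii up to $w$ and $\Omega_0$ for larger radii. Finally, $N\operatorname{vol}(D_1)\lesssim\delta^\alpha$ will follow from $a(b)\ge\alpha$.

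*The case $\alpha\beta\le1$.* Let $w=\ell=\delta^{b/d}$, and let $\rho$ be as in (3), so that $\rho^{\beta-1}w=\delta$. Put
$$H=2\rho\lfloor\rho^{\alpha\beta-1}/4\rfloor\le\tfrac12,\qquad F=\{0,\rho,2\rho,\dots,H\}.$$
Let the $z_i$ be the points of $(h\mathbb Z\cap[0,\frac12])^{d-1}\times F$. Then $N\asymp\rho^{\alpha\beta-1}h^{1-d}$ and $\operatorname{vol}(D_1)\asymp\delta^b$, so (3) gives the required total volume. Define

$$\Omega_0=\{x\in[0,1]^d:\operatorname{dist}(u,F)\ge w/4\},\qquad\varphi(u)=\rho^\beta\sin(\pi u/\rho)+2(u-H)_+^\beta .$$

The Hölder norm of $\varphi$ is bounded. The set $\Omega_0$ is regular, since each of its slabs is at least as thick as every gap.

The sine is non-negative on $[H,H+\rho]$, so $\varphi(u)\ge(u-H)^\beta$ for all $u\ge H$. For $u\le H+\rho/2$, we have $|\varphi(u)|\ge2\rho^{\beta-1}\operatorname{dist}(u,F)$. Hence $|\varphi|\ge2^{-\beta}\delta$ on $\Omega_0$. On the boxes, $|\varphi|\le\pi\kappa\delta+2(\kappa w)^\beta\lesssim\kappa\delta$. For $t\le1$, the two lower bounds also give

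$$\operatorname{vol}(\Omega_0\cap\{|\varphi|\le t\})\lesssim\rho^{\alpha\beta}\min\{1,t/\rho^\beta\}+t^{1/\beta}\lesssim t^\alpha,$$

because $\alpha\le1/\beta<1$. This completes the design.

*The case $\alpha\beta>1$.* Here $1\le\alpha s\le d$. We start from one of two sets of parameters. The second is used only if $\alpha<1$, and depends on $\rho\in[h,1]$.

| | $\varphi_0(u)$ | $w_0$ | $\ell_0^{\,d-1}$ | $\xi^{d-1}$ |
|---|---|---|---|---|
| I | $u^s$ | $\delta^{1/s}$ | $h^{d-1}(w_0/h)^{\alpha s-1}$ | $h^{\alpha s-1}$ |
| II | $u^s+\rho^{s-k}u^k$ | $w_\rho$ | $h^{d-1}$ | $\rho^{\alpha s-1}$ |

Note that $d\ge2$, as $1<\alpha\beta\le d$. In both rows,
$$\delta\le w_0\le\ell_0\le h\le\xi\le1,\qquad\delta\le\varphi_0(w_0)\le2\delta.$$

Let the $z_i$ be the points of $(h\mathbb Z\cap[0,\xi/2])^{d-1}\times\{0\}$, so that $N\asymp(\xi/h)^{d-1}$. Choose any $w\in[\delta,w_0]$ and $\ell\in[w,\ell_0]$. Let $F\subset\mathbb R^{d-1}$ be the union of the bases of the boxes, and define

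$$\Omega_0=\{x\in[0,1]^d:u\ge w/4,\ \operatorname{dist}(x',F)\le u\},\qquad\varphi(u)=\varphi_0(u)+\delta u/w .$$

The Hölder norm of $\varphi$ is bounded, since $s$ is either an integer or equal to $\beta$, and $\delta/w\le1$. We have $\varphi\ge\delta/4$ on $\Omega_0$ and $0\le\varphi\le3\kappa\delta$ on the boxes.

The set $\Omega_0$ is the union, over $y\in F$, of the convex sets $\{x\in[0,1]^d:u\ge w/4,\ \|x'-y\|\le u\}$. Each has volume $\gtrsim1$ and diameter at most one. Contracting such a set towards any of its points shows that $\Omega_0$ is regular.

For the margin condition, let $\mathcal A(r)$ be the $(d-1)$-dimensional volume of the $r$-neighbourhood of $F$. We claim that

$$r\mathcal A(r)\lesssim\varphi_0(r)^\alpha\qquad\text{for }w_0\le r\le1.\tag{10}$$

In row I, for $r\le h$,
$$\mathcal A(r)\lesssim N(\ell_0^{d-1}+r^{d-1})\lesssim w_0^{\alpha s-1}+h^{\alpha s-d}r^{d-1}\lesssim r^{\alpha s-1}.$$
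For $r\ge h$, we have $\mathcal A(r)\lesssim\xi^{d-1}+r^{d-1}\lesssim r^{\alpha s-1}$.

In row II, $r\mathcal A(r)\lesssim r\rho^{\alpha s-1}+r^d$, and $r^d\le r^{\alpha s}$. For $r\ge\rho$, the first term is at most $r^{\alpha s}$. For $r\le\rho$, it is at most $(\rho^{s-k}r^k)^\alpha$, because $\alpha k<1$. This proves (10).

The set $\Omega_0\cap\{\varphi\le t\}$ is empty for $t<\delta/4$. For $\delta/4\le t\le1$, it lies below the height $r\in[w_0,1]$ at which $\varphi_0(r)=\max\{t,\varphi_0(w_0)\}\lesssim t$. Its volume is then at most $r\mathcal A(r)\lesssim t^\alpha$. Every choice of $(w,\ell)$ thus gives a design.

It remains to match these designs to the graph of $a$. With $(w,\ell)=(w_0,\ell_0)$, row I has $N\asymp h^{\alpha s-d}$ and total box volume $\asymp\delta^\alpha$. This is the point $V_1$. The same design serves every point of $V_0V_1$, since only an upper bound on $\operatorname{vol}(D_1)$ is required. By (2), row II with $(w,\ell)=(w_0,\ell_0)$ gives every point of $V_2V_3$.

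Finally, as $(w,\ell)$ varies, $w\ell^{d-1}$ takes every value between $\delta^d$ and $w_0\ell_0^{d-1}$, while $N$ stays fixed. From any point already obtained, we can therefore follow the line of slope one up to $b=d$. Starting from $V_1$, this gives $V_1V_2$ if $\alpha<1$ and $V_1V_4$ if $\alpha\ge1$. Starting from $V_3$, it gives $V_3V_4$. The whole graph is now covered. ∎
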